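\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\idx}[1]{\mathbf{1}\{#1\}}
\newcommand{\convd}{\stackrel{d}{\rightarrow}}
\newcommand{\convp}{\stackrel{p}{\rightarrow}}

\title{A Short Proof of Asymptotic Normality for\\
Doubly Robust Estimators with Weak Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Sant'Anna, Sasaki and Ura give a linear representation and a central limit
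theorem for trimmed, bias-corrected doubly robust estimators. We prove both in
under a page. Dominated convergence replaces their boundary expansion of the
trimming bias, and one argument covers every moment under either working model.
The printed statement needs two amendments: a mild stability condition when the
sieve degree is unbounded, and a lower bound on the variance of the influence
function in place of its second moment. Counterexamples show that the statement
is false if either amendment is omitted.
\end{abstract}

\section{Introduction}\label{sec:intro}

Doubly robust estimators divide by propensity scores, so a few observations with
extreme scores can make them unstable. \citet{MSSU}, hereafter MSSU, discard those
observations and estimate what they would have contributed by a polynomial
regression. Inference for this procedure rests on their Theorem~3.1, which says
that the estimator is asymptotically linear and normal around the untrimmed
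parameter, even when the variance of its influence function diverges.

Their proof has four steps. The longest expands a conditional mean at the
boundary, with an integral remainder, in order to show that each corrected moment
has bias $o(n^{-1/2})$. That step must separate residual moments from
normalization moments, and a correct propensity score from a correct outcome
regression. As MSSU note, the bound can fail in one of the resulting cases, which
then needs its own discussion.

This paper shows that the step can be removed. We make two contributions. First,
we give a proof that uses no rate for the bias of any individual moment. It needs
no boundary expansion, no boundary condition on the conditional mean, and no
distinction between types of moments or working models. Second, we identify two
places where the printed theorem claims too much. The linear representation holds
exactly as printed when the sieve degree is bounded. With an unbounded degree it
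needs a stability condition, which is weaker than consistency of the fitted
derivatives and follows from MSSU's own lower-level conditions. The normal limit
needs the nondegeneracy condition to be placed on the centered influence function.
We prove the theorem with these two amendments and show by counterexample that
neither can be omitted. The counterexamples play no part in the proof.

The closest earlier argument besides that of MSSU is due to \citet{SU}, who
developed this bias correction for a single ratio moment and also proceed through
the boundary expansion. We keep MSSU's plan of linearizing the moments and then
bounding a quadratic remainder by an $n^{-1/4}$ rate. Our identity
\eqref{eq:identity} rearranges a decomposition in the proof of Lemma~B.1 of
\citet{SU}, whose assumptions contain counterparts of both amendments. Using the
delta method at centers that converge at no particular rate is a classical idea;
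see \citet[Section~3.4]{vdV} and \citet{Kasy}. What we add to the proof is the
observation that integrability alone supplies this convergence, which makes the
boundary analysis unnecessary.

\medskip
\noindent\textbf{Notation.} Population and sample means are $\E$ and $\En$, and
$\nu_n=\En-\E$. The nuisance parameter has true value $\gamma_0$, and its
estimator $\hat\gamma$ converges in probability to $\gamma^*$. Limits are taken as
$n\to\infty$. We use Chebyshev's inequality in the form
$\nu_n[f]=O_p(\sqrt{\E[f^2]/n})$, which allows $f$ to depend on $n$.

\section{Overview of the argument}\label{sec:overview}

We first explain why the proof can be shortened, and then where the stability
condition comes from. Precise definitions follow in Section~\ref{sec:theory}.

\subsection{Convergence of the moments is enough}

The estimator is $\hat\theta=\Lambda(\hat\alpha)$, where $\hat\alpha$ is a vector
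of corrected sample moments with trimming threshold $h$. Let $\alpha(h)$ be its
population version and $\alpha(0)$ the vector of untrimmed moments $\E[B/A]$. Then
\[
\hat\theta-\theta_0
=\underbrace{\Lambda(\hat\alpha)-\Lambda(\alpha(h))}_{\text{sampling error}}
+\underbrace{\Lambda(\alpha(h))-\theta_0}_{\text{bias}}.
\]
The theorem's hypotheses already make the bias $o(n^{-1/2})$. To linearize the
sampling error, we need only know that $\alpha(h)$ eventually enters a ball around
$\alpha(0)$ on which $\Lambda$ has a bounded Hessian. Dominated convergence gives
this.

Avoiding a rate matters, because the rate may not hold. If $A$ has density $2a$ on
$(0,1)$ and $B=1$, the correction is zero and $\alpha(h)-\alpha(0)=-2h$. This is
not $o(n^{-1/2})$ at the permitted threshold $h=n^{-1/(2k)}$. Normalization
moments can behave in this way when the propensity score is misspecified.

\subsection{Estimating the correction creates a product term}

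Each correction term is a sample mean times a fitted derivative. Its error
therefore has two linear parts and a third part, the product of the two estimation
errors. The linear parts belong to the influence function. The product does not
appear in Step~2 of MSSU's proof. It is negligible for a bounded sieve degree, by
the law of large numbers. For an unbounded degree the fitted derivative may
diverge, and MSSU's assumptions do not limit it enough. Condition \eqref{eq:S}
below fills this gap.

\section{Theory}\label{sec:theory}

Here we recall the estimator and assumptions of MSSU, with their numbering of the
assumptions, and state the results.

\subsection{General framework}

The observations are i.i.d.\ from a law that does not depend on $n$. The integers
$L,k\geq1$ are fixed, while the threshold $h>0$ and the sieve degree $K\geq k$ may
vary with $n$. For $\ell=1,\ldots,L$, let $A_\ell(\gamma)$ and $B_\ell(\gamma)$ be
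known functions of one observation and of $\gamma$, and put
$\xi_\ell(a;\gamma)=\E[B_\ell(\gamma)\mid A_\ell(\gamma)=a]$. Let
$\hat\xi_\ell(\cdot;\gamma)$ be the least squares fit of $B_\ell(\gamma)$ on
$q_K(A_\ell(\gamma))$, where $q_K$ lists the shifted orthonormal Legendre
polynomials of degree at most $K$. With
\[
t_\ell(\gamma)=\frac{B_\ell(\gamma)}{A_\ell(\gamma)}\idx{|A_\ell(\gamma)|\geq h},
\qquad
u_{\ell,\kappa}(\gamma)=\frac{A_\ell(\gamma)^{\kappa-1}}{\kappa!}
\idx{|A_\ell(\gamma)|<h},
\]
the corrected moments are
\begin{align*}
\alpha_\ell(h,\gamma)&=\E[t_\ell(\gamma)]
+\sum_{\kappa=1}^k\E[u_{\ell,\kappa}(\gamma)]\,\xi_\ell^{(\kappa)}(0;\gamma),\\
\hat\alpha_\ell(h,\gamma)&=\En[t_\ell(\gamma)]
+\sum_{\kappa=1}^k\En[u_{\ell,\kappa}(\gamma)]\,\hat\xi_\ell^{(\kappa)}(0;\gamma).
\end{align*}
Stack them into vectors $\alpha$ and $\hat\alpha$. For a known function $\Lambda$,
the target and its estimator are
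\[
\theta_0=\Lambda(\alpha(0,\gamma_0)),\qquad
\hat\theta=\Lambda(\hat\alpha(h,\hat\gamma)).
\]
A regression adjustment can be entered as a further moment with $A_\ell=1$.

Three conventions are implicit in MSSU's statement. First, at least one of the two
working models, for the propensity score and the outcome regression, is correct.
Second, the moments $\alpha_\ell(0,\gamma^*)=\E[B_\ell(\gamma^*)/A_\ell(\gamma^*)]$
named in Assumption~\ref{a:Lambda} exist: the denominator is nonzero almost surely
and the ratio is integrable. Third, if zero is outside the support of
$A_\ell(\gamma^*)$, then $u_{\ell,\kappa}(\gamma^*)=0$ for small $h$, and the
sieve quantities for that moment at $\gamma^*$ are read as zero.

From now on, an omitted argument $\gamma$ means $\gamma^*$. Define
\begin{gather*}
\rho_\ell=\P(|A_\ell|<h),\qquad
\Delta_{\ell,\kappa}=\hat\xi_\ell^{(\kappa)}(0)-\xi_\ell^{(\kappa)}(0),\\
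\psi_{\ell,\kappa}=q_K^{(\kappa)}(0)^\top
\E[q_K(A_\ell)q_K(A_\ell)^\top]^{-1}q_K(A_\ell)\,\bigl(B_\ell-\xi_\ell(A_\ell)\bigr).
\end{gather*}
With $\phi_\ell$ the first-stage influence function of
Assumption~\ref{a:reg}(a), set
\[
\omega_\ell=t_\ell+\sum_{\kappa=1}^k u_{\ell,\kappa}\,\xi_\ell^{(\kappa)}(0)
+\sum_{\kappa=1}^k\E[u_{\ell,\kappa}]\,\psi_{\ell,\kappa}+\phi_\ell,
\qquad
\varphi=\sum_{\ell=1}^L\partial_\ell\Lambda(\alpha(h))\,\omega_\ell .
\]

\subsection{Asymptotic theory}

\begin{assumption}[Approximate double robustness]\label{a:DR}
With one working model correct, $\Lambda(\alpha(h))=\theta_0+o(h^k)$.
\end{assumption}

\begin{assumption}[Boundary behavior]\label{a:xi}
Whenever zero lies in the support of $A_\ell$:
\textnormal{(i)} a correct propensity score implies $\xi_\ell(0)=0$, and a correct
outcome regression implies $\xi_\ell\equiv0$ if $B_\ell$ contains a regression
residual;
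\textnormal{(ii)} $\xi_\ell$ is of class $C^{k+1}$ near zero.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:Lambda}
$\Lambda$ is of class $C^2$ on a neighborhood of $\alpha(0)$.
\end{assumption}

\begin{assumption}[Regularity]\label{a:reg}
For all $\ell\leq L$ and $\kappa\leq k$:
\begin{enumerate}
\item[\textnormal{(a)}]
$\alpha_\ell(h,\hat\gamma)-\alpha_\ell(h)=\nu_n[\phi_\ell]+o_p(n^{-1/2})$;
\item[\textnormal{(b)}]
$\Delta_{\ell,\kappa}=\nu_n[\psi_{\ell,\kappa}]+o_p(n^{-1/2}h^{1-\kappa})$;
\item[\textnormal{(c)}]
$\E[\omega_\ell^2]=o(n^{1/2})$;
\item[\textnormal{(d)}]
$\hat\alpha_\ell(h,\hat\gamma)-\alpha_\ell(h,\hat\gamma)
=\hat\alpha_\ell(h)-\alpha_\ell(h)+o_p(n^{-1/2})$;
\item[\textnormal{(e)}]
$nh^{2k}=O(1)$.
\end{enumerate}
\end{assumption}

We list Assumption~\ref{a:xi} to match the original statement. Our proof uses it
only for the existence of the derivatives that define $\alpha_\ell(h)$. The
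boundary expansion remains the tool for verifying Assumption~\ref{a:DR} in a
particular research design, which MSSU do in separate propositions.

\begin{theorem}[MSSU, Theorem 3.1, amended]\label{thm:main}
Let Assumptions~\ref{a:DR}--\ref{a:reg} hold. If $K$ is unbounded, suppose also that
\begin{equation}\label{eq:S}
\rho_\ell^{1/2}h^{\kappa-1}\Delta_{\ell,\kappa}=o_p(1)
\quad\text{for all $\ell$ and $\kappa$.}\tag{S}
\end{equation}
Then:
\begin{enumerate}
\item[\textnormal{(i)}] $\hat\theta-\theta_0=\nu_n[\varphi]+o_p(n^{-1/2})$.
\item[\textnormal{(ii)}] If $\sigma_n^2=\Var(\varphi)$ is bounded away from zero and
$\E[|\varphi-\E[\varphi]|^{2+\eta}]=o(n^{\eta/2}\sigma_n^{2+\eta})$ for some
$\eta>0$, then $\sqrt n(\hat\theta-\theta_0)/\sigma_n\convd\mathcal N(0,1)$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:proof} contains the whole proof. The printed version omits
\eqref{eq:S} and bounds $\E[\varphi^2]$ from below in place of $\Var(\varphi)$.
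The next two results, proved in Appendix~\ref{app:counter}, show that neither
change can be undone. They concern the general framework in which the theorem is
stated and make no claim about MSSU's applications.

\begin{prop}\label{prop:variance}
Theorem~\ref{thm:main}\textnormal{(ii)} is false, even for fixed $K$, if the lower
bound is imposed on $\E[\varphi^2]$ instead of $\Var(\varphi)$.
\end{prop}

\begin{prop}\label{prop:S}
There is a model with $L=k=1$ and $K\to\infty$ in which
Assumptions~\ref{a:DR}--\ref{a:reg} hold and the left side of \eqref{eq:S} is
$O_p(1)$, but the conclusion of Theorem~\ref{thm:main}\textnormal{(i)} fails.
\end{prop}

\begin{remark}[Growing sieves]
By Assumption~\ref{a:reg}(b), Chebyshev's inequality and $\rho_\ell\to0$,
condition \eqref{eq:S} holds whenever
$h^{2\kappa-2}\E[\psi_{\ell,\kappa}^2]=O(n)$. MSSU's sufficient condition for
Assumption~\ref{a:reg}(c), their Lemma~G.1, assumes the stronger bound
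$\E[\psi_{\ell,\kappa}^2]=o(n^{1/2})$. Moreover, we use \eqref{eq:S} only to show
that the product term $R$ in \eqref{eq:identity} is $o_p(n^{-1/2})$. By
\eqref{eq:linear}, that bound is equivalent to the assertion of Step~2 of their
proof. Our argument thus covers every case in which that step is valid.
\end{remark}

\begin{remark}[Normalized weights]
The influence functions $\psi_{\ell,\kappa}$ and $\phi_\ell$ have mean zero, so
$\E[\varphi]=\nabla\Lambda(\alpha(h))^\top\alpha(h)$. Suppose $\Lambda$ depends
only on ratios of its arguments, as do the functions MSSU write down for their
three designs. Euler's identity then gives $\E[\varphi]=0$, and the condition in
part~(ii) is exactly the printed one.
\end{remark}

\newpage
\appendix
\begin{center}{\Large Appendix}\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Assumption~\ref{a:reg}(e) gives $h\to0$, and so $\rho_\ell\to\P(A_\ell=0)=0$. If
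$K$ is bounded, $\psi_{\ell,\kappa}$ ranges over finitely many fixed functions,
whose means exist by Assumption~\ref{a:reg}(b). That assumption and the law of
large numbers then give $h^{\kappa-1}\Delta_{\ell,\kappa}=o_p(1)$. Hence
\eqref{eq:S} holds whether or not $K$ is bounded.

\medskip
\noindent\textbf{Step 1: Linearizing the moments.}
Fix $\ell$ and drop it from the notation. Substituting
$\En[u_\kappa]=\E[u_\kappa]+\nu_n[u_\kappa]$ and
$\hat\xi^{(\kappa)}(0)=\xi^{(\kappa)}(0)+\Delta_\kappa$ gives
\begin{equation}\label{eq:identity}
\hat\alpha(h)-\alpha(h)
=\nu_n\Bigl[t+\sum_\kappa u_\kappa\xi^{(\kappa)}(0)\Bigr]
+\sum_\kappa\E[u_\kappa]\Delta_\kappa+R,
\qquad R=\sum_\kappa\nu_n[u_\kappa]\Delta_\kappa.
\end{equation}
Since $|u_\kappa|\leq h^{\kappa-1}\idx{|A|<h}$, Assumption~\ref{a:reg}(b) lets us
replace $\Delta_\kappa$ by $\nu_n[\psi_\kappa]$ in the middle term, with error
$o_p(n^{-1/2})$. Adding (a) and (d) yields
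\begin{equation}\label{eq:linear}
\hat\alpha(h,\hat\gamma)-\alpha(h)=\nu_n[\omega]+R+o_p(n^{-1/2}).
\end{equation}
By Chebyshev's inequality,
$\nu_n[u_\kappa]=O_p(n^{-1/2}\rho^{1/2}h^{\kappa-1})$, so \eqref{eq:S} gives
$R=o_p(n^{-1/2})$. The same inequality and (c) give
$\nu_n[\omega]=o_p(n^{-1/4})$.

\medskip
\noindent\textbf{Step 2: Applying $\Lambda$.}
By dominated convergence, for each $\ell$,
\[
|\alpha_\ell(h)-\alpha_\ell(0)|
\leq\E\bigl[|B_\ell/A_\ell|\,\idx{|A_\ell|<h}\bigr]
+\rho_\ell\sum_\kappa h^{\kappa-1}|\xi_\ell^{(\kappa)}(0)|\longrightarrow0.
\]
By Step~1, the vector $d=\hat\alpha(h,\hat\gamma)-\alpha(h)$ is $o_p(n^{-1/4})$.
Assumption~\ref{a:Lambda} provides a ball around $\alpha(0)$ on which the gradient
and Hessian of $\Lambda$ are bounded, and this ball contains $\alpha(h)$ and
$\alpha(h)+d$ with probability tending to one. Therefore, by \eqref{eq:linear},
\[
\hat\theta-\Lambda(\alpha(h))
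=\nabla\Lambda(\alpha(h))^\top d+O_p(\|d\|^2)
=\nu_n[\varphi]+o_p(n^{-1/2}).
\]
Assumptions~\ref{a:DR} and~\ref{a:reg}(e) give
$\Lambda(\alpha(h))-\theta_0=o(n^{-1/2})$, which proves (i).

The moment condition in (ii) is Lyapunov's condition for the row-wise i.i.d.\
array $\varphi_i-\E[\varphi]$, so
$\sqrt n\,\nu_n[\varphi]/\sigma_n\convd\mathcal N(0,1)$
\citep[Theorem~27.3]{Bill}. As $1/\sigma_n$ is bounded, the remainder in (i) is
$o_p(1)$ on this scale. This proves (ii).\qed

\section{Proofs of Propositions~\ref{prop:variance} and~\ref{prop:S}}
\label{app:counter}

\noindent\textbf{Proof of Proposition~\ref{prop:variance}.}
We use the familiar failure of the delta method for a square near zero
\citep[see][Section~5.1]{Kasy}. Take no nuisance parameter, $L=2$, $k=1$, $K=2$
and $h=n^{-1/2}$. Let $A_2$ be uniform on $(0,1)$, and put
\[
A_1=B_1=1,\qquad B_2=A_2^2-A_2/2,\qquad \Lambda(a_1,a_2)=a_1+a_2^2.
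\]
The polynomial fit is exact, so $\Delta_{2,1}=\psi_{2,1}=0$. We find
$\omega_2=A_2\idx{A_2\geq h}-1/2$, $\alpha_2(h)=-h^2/2$ and
$\Lambda(\alpha(h))-\theta_0=h^4/4$. Thus Assumptions~\ref{a:DR}--\ref{a:reg}
hold. Also $\varphi=1-h^2\omega_2$, so $\E[\varphi^2]\to1$. Lyapunov's condition
is invariant under affine maps, and it holds for $\omega_2$, which is bounded and
has variance tending to $1/12$. However,
$\hat\theta-\theta_0=\hat\alpha_2(h)^2\geq0$, so no positive multiple of it has a
standard normal limit.\qed

\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:S}.}
Take $L=k=1$, $\Lambda(a)=a$ and $h=n^{-1/2}$. Call a pair of random variables
$(A,Y)$ \emph{admissible} if $0\leq A\leq1$, $\E[Y^2]<\infty$ and
$\E[Y\mid A]=0$. For such a pair let $B=AY$, so that $\xi\equiv0$. Write
\[
Q=\E[q_K(A)q_K(A)^\top],\qquad r(a)=q_K'(0)^\top Q^{-1}q_K(a),
\]
so that $\psi=r(A)B$ and $\Delta=\hat\xi'(0)$. Every polynomial $f$ of degree at
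most $K$ satisfies $\E[r(A)f(A)]=f'(0)$, and the normal equations give
$\En[r(A)B]=\En[r(A)\hat\xi(A)]$. Holding $\hat\xi$ fixed inside expectations, we
obtain
\begin{equation}\label{eq:exact}
\Delta=\E[r(A)\hat\xi(A)],\qquad \En[\psi]-\Delta=\nu_n[r(A)\hat\xi(A)].
\end{equation}
We will make $r\hat\xi$ nearly equal to the large constant $\rho^{-1/2}$. Then
$\Delta$ is large although Assumption~\ref{a:reg}(b) holds. Part~1 does this with
laws that depend on $n$, Part~2 passes to a single law, and Part~3 checks the
remaining assumptions.

\medskip
\textbf{Part 1: A small perturbation.}
Fix $\rho\in(0,1)$ and an admissible pair $(A_0,Y_0)$ that takes finitely many
values, with $0<A_0<1$. For each large $n$ we construct another such pair. Order
symbols in this part refer to $n\to\infty$, with the sample drawn from the $n$th
pair.

Using an independent coin, let $(C,\varepsilon)$ equal $(h/2,0)$ with probability
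$\rho$ and $(A_0,A_0Y_0)$ otherwise. Let $N$ be the number of values of $C$, let
$\pi_c=\P(C=c)$, and take $K=2N-1$. If $e_c$ are the Lagrange polynomials for
these $N$ nodes, the Hermite basis of the polynomials of degree at most $K$ is
\[
H_c(a)=\bigl(1-2e_c'(c)(a-c)\bigr)e_c(a)^2,\qquad G_c(a)=(a-c)e_c(a)^2.
\]
Here $H_c(c)=G_c'(c)=1$, and all other values and slopes at the nodes are zero.
The nodes stay separated, so the coefficients are bounded in $n$. We have
$G_{h/2}'(0)\to1$. For $c\neq h/2$, write $e_c(a)=(a-h/2)g_c(a)$. Then $g_c(0)$
has a nonzero limit and $G_c'(0)=c\,h\,g_c(0)^2+O(h^2)$. Set
\[
\delta=n^{-0.99},\qquad \lambda=n^{0.02},\qquad
w_c=G_c'(0)/\delta,\qquad \beta_c=\rho^{-1/2}\pi_c/w_c .
\]
Thus $w_{h/2}$ has exact order $1/\delta$, and every other $w_c$ has exact order
$n^{0.49}$.

Let $U$ and $J$ be independent of each other and of the preceding variables. The
variable $U$ is symmetric, with $|U|=\lambda$ with probability $\lambda^{-5}$ and
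$|U|=1$ otherwise. The variable $J$ is Bernoulli with mean $n^{-0.91}$. Put
$V=\lambda^3U\idx{|U|=\lambda}$. Then $\E[U^2]$ and $\E[U^4]$ tend to one, and
\[
\E[V]=0,\qquad \E[UV]=1,\qquad \E[V^2]=\lambda^3,\qquad \E[U^2V^2]=\lambda^5.
\]
Define
\[
A=C+\delta U,\qquad B=\varepsilon+\beta_CV(1-n^{0.91}J),\qquad Y=B/A.
\]
We have $\E[B\mid C,U]=0$. Since $\delta\lambda=o(h)$, for large $n$ the variable
$A$ takes $4N$ values in $(0,1)$, with $\P(A<h)=\rho$ and $\P(A=h)=0$. Since
$\beta_C/A=O(n^{-0.49})$, the second moment of $Y-\varepsilon/A$ is
$O(n^{-0.98+0.06+0.91})=o(1)$. Hence, in $L^2$ norm,
\begin{equation}\label{eq:close}
\|A-A_0\|_2+\|Y-Y_0\|_2\leq\rho^{1/2}(1+\|Y_0\|_2)+o(1).
\end{equation}

Neither $r$ nor $\hat\xi$ depends on the polynomial basis, so we compute them with
the regressors $z=(H_c(A),G_c(A)/\delta)_c$. Compare these with
$\bar z=(\idx{C=c},U\idx{C=c})_c$. Taylor's formula gives
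$z-\bar z=O(\delta\lambda^2)$, and $\bar z=O(\lambda)$. The population Gram matrix
of $\bar z$ is diagonal and tends to $\operatorname{diag}(\pi_c,\pi_c)_c$, and its
sample Gram matrix has the same limit in probability. The Gram matrices of $z$
differ from these by $O(\delta\lambda^3)$. With probability tending to one, so do
their inverses.

The derivative at zero of the basis $(H_c,G_c/\delta)_c$ is
$(H_c'(0),w_c)_c=O(1/\delta)$, with $H_c'(0)=O(1)$. Hence, at each value of $A$,
\begin{equation}\label{eq:r}
r(A)=\frac{w_CU}{\pi_C\E[U^2]}+O(\lambda^4)=(1+o(1))\frac{w_CU}{\pi_C}.
\end{equation}

Next, $\E[B\mid C,U]=0$ and $\E[B^2]=O(1)$ give
$\En[\bar zB]=O_p(\lambda n^{-1/2})$ and
$\En[(z-\bar z)B]=O_p(\delta\lambda^2n^{-1/2})$. Regressing on $\bar z$ instead of
$z$ therefore changes each fitted value by
$O_p(\delta\lambda^5n^{-1/2})=o_p(\delta)$, which is $o_p(\beta_c)$ for every $c$.
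The probability that some observation has both $V\neq0$ and $J=1$ is at most
$n\lambda^{-5}n^{-0.91}=n^{-0.01}$. Outside that event,
$B=\varepsilon+\beta_CV$ throughout the sample. Chebyshev's inequality now gives
\[
\En[\idx{C=c}(1,U)B]=\beta_c\bigl((0,\pi_c)+o_p(1)\bigr),
\]
because the contribution of $\varepsilon$ is zero for $c=h/2$ and is
$O_p(n^{-1/2})=o_p(\beta_c)$ for the other nodes. It follows that
$\hat\xi(A)=(1+o_p(1))\beta_CU$. Together with \eqref{eq:r}, this shows that
\[
r(A)\hat\xi(A)=(1+o_p(1))\,\rho^{-1/2}U^2
\quad\text{at each of the $4N$ values of $A$.}
\]
Write $\sqrt n\,\nu_n[r(A)\hat\xi(A)-\rho^{-1/2}]$ as a sum over these values. One
with $|U|=1$ contributes $O_p(1)\,o_p(1)$, and one with $|U|=\lambda$ contributes
$O_p(\lambda^{-5/2})\,O_p(\lambda^2)$. Since $\nu_n$ vanishes on constants,
\eqref{eq:exact} yields
\begin{equation}\label{eq:bad}
\rho^{1/2}\Delta\convp1,\qquad \sqrt n\,(\Delta-\En[\psi])\convp0.
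\end{equation}

\medskip
\textbf{Part 2: A single law.}
Work on a probability space carrying a sequence of independent uniform variables,
and use fresh ones at each stage. The admissible pairs form a closed subset of
$L^2\times L^2$, because $\E[Y\mid A]=0$ is equivalent to $\E[Yg(A)]=0$ for all
Lipschitz $g$. They therefore form a complete metric space. Let $\mathcal B_0$ be
its closed unit ball around the constant pair $(1/2,0)$.

At stage $j\geq1$, apply Part~1 to the center of $\mathcal B_{j-1}$, choosing first
$\rho$ small and then $n=n_j$ large, and larger than all earlier choices. Let $K_j$
be the degree used. It increases with $j$, since each stage adds atoms. By
\eqref{eq:close} and \eqref{eq:bad}, we obtain a pair in the interior of
$\mathcal B_{j-1}$ with the following properties at $(n,K)=(n_j,K_j)$. The matrix
$Q$ is invertible, and $j/n<\rho<1/j$. With probability greater than $1-1/j$, the
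sample Gram matrix is invertible and
\[
|\rho^{1/2}\Delta-1|<1/j,\qquad \sqrt n\,|\Delta-\En[\psi]|<1/j.
\]

These properties persist near the new pair. Indeed, $Q$ and $\rho=\P(A<h)$ are
continuous there, since $A$ is bounded and has no atom at $h$. For fixed $n$, the
two statistics are continuous functions of $Q$, $\rho$ and the sample wherever
both Gram matrices are invertible, and all the inequalities are strict. Choose a
closed ball $\mathcal B_j\subset\mathcal B_{j-1}$ around the new pair, of positive
radius at most $1/j$, on which the properties hold.

Let $(A,Y)$ be the point common to all the balls. It satisfies $\P(A=0)<1/j$ for
every $j$, so $A>0$ almost surely. Its matrix $Q$ is positive definite at every
degree, since $K_j\to\infty$. Take $K=K_j$ when $n=n_j$. Along this subsequence
\eqref{eq:bad} holds, $\rho\to0$ and $n\rho\to\infty$.

For any fixed degree, $\En[q_K(A)B]$ and $\En[q_K(A)q_K(A)^\top]-Q$ are
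$O_p(n^{-1/2})$, so $\Delta=O_p(n^{-1/2})$ and $\Delta-\En[\psi]=O_p(n^{-1})$. At
the remaining sample sizes we can thus let $K\to\infty$ slowly enough that
$\Delta=o_p(1)$ and $\Delta-\En[\psi]=o_p(n^{-1/2})$. Along the full sequence,
Assumption~\ref{a:reg}(b) then holds and $\rho^{1/2}\Delta=O_p(1)$.

\medskip
\textbf{Part 3: The remaining assumptions and the conclusion.}
Take a scalar nuisance parameter with $\gamma_0=\gamma^*=0$, and set
\[
A(\gamma)=A,\qquad B(\gamma)=B+\gamma A,\qquad
\phi=-\rho\psi,\qquad \hat\gamma=\En[\phi].
\]
The function $\phi$ has mean zero and finite variance, and
$\hat\gamma=-\rho\Delta+o_p(n^{-1/2})\convp0$. We have
$\alpha(h,\gamma)=\gamma$ and $\hat\alpha(h,\gamma)=\hat\alpha(h,0)+\gamma$, so
Assumptions~\ref{a:DR}, \ref{a:reg}(a) and \ref{a:reg}(d) hold with no remainder.
Assumptions~\ref{a:xi}, \ref{a:Lambda} and \ref{a:reg}(e) are immediate.
Assumption~\ref{a:reg}(c) holds because $\varphi=\omega=Y\idx{A\geq h}$. Finally,
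$\theta_0=0$ and
\[
\sqrt n\,\bigl(\hat\theta-\theta_0-\nu_n[\varphi]\bigr)
=\sqrt{n/\rho}\;\nu_n[\idx{A<h}]\cdot\rho^{1/2}\Delta+o_p(1).
\]
Along $n_j$, the first factor converges in law to $\mathcal N(0,1)$ by the
binomial central limit theorem, and the second converges in probability to one.
The left side is therefore not $o_p(1)$.\qed

\end{document}
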